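\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{On the Price of Making a Function $\sigma$-Nice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graduated optimization provably finds the global minimum of the $\sigma$-nice functions of Hazan, Levy and Shalev-Shwartz. This class is usually regarded as narrow. We ask how far an arbitrary function is from it: on what fraction of the domain must the function be changed to become $\sigma$-nice?

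In one dimension every $\sigma$-nice function turns out to be unimodal. In every higher dimension, each Lipschitz function coincides with a $\sigma$-nice function outside an arbitrarily small fraction $\eta$ of the domain. The price is a larger Lipschitz constant, and we determine its growth. For $d\ge3$, a function with a unique non-degenerate minimum can be repaired at price $O(\eta^{-(d-1)/(d-2)})$ without moving the minimizer, and this exponent is optimal. In the plane the worst-case price is $\exp(\Theta(\log^2(1/\eta)))$. The upper bound for $d\geq 3$ places all the missing convexity near finitely many two-dimensional planes. The lower bounds come from a new local maximum estimate for $\sigma$-nice functions.
\end{abstract}

\section{Introduction}

Graduated optimization \citep{BZ} minimizes a non-convex function by tracking the minimizers of smoothed copies of it, from coarse to fine. \citet{HLS} identified a class on which this succeeds. A function is \emph{$\sigma$-nice} if, at every scale $\delta$, its average over balls of radius $\delta$ is strongly convex near its minimizer, and this minimizer moves little when $\delta$ is halved. They proved that $\tilde O(1/\sigma^2\eps^2)$ noisy gradients suffice to minimize such a function. They also inspected sampled values of a neural network loss as evidence that the class arises in practice.

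The definition constrains averages of $f$, whereas an observer sees values of $f$. It is therefore natural to ask what niceness says about typical values:
\begin{center}
\textbf{On how much of its domain must a function be changed to make it $\sigma$-nice?}
\end{center}
For convexity the answer is a positive fraction, for every continuous non-convex function. For niceness it depends on the dimension $d$, as follows.

\begin{itemize}
\item For $d=1$, niceness is a pointwise property in disguise. It implies $f'(x)(x-x^*)\ge\sigma(x-x^*)^2$, so the class contains no multimodal function (Theorem~\ref{thm:line}).

\item For $d\ge2$, \emph{every} Lipschitz function agrees with a nice function outside a fraction $\eta$ of the domain, for every $\eta>0$. The minimizer of the nice function can be prescribed at will (Corollary~\ref{cor:lusin}).

\item For $d\ge3$, a function with a unique non-degenerate minimum has such a repair, with the same minimizer and with Lipschitz constant $O(\eta^{-(d-1)/(d-2)})$. No smaller exponent works for all such functions. For $d=2$ no fixed exponent works, and the worst-case Lipschitz constant is $\exp(\Theta(\log^2(1/\eta)))$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). In high dimension we also give a repair whose price is polynomial in $d$.

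\item The repair can be drawn at random so that it is unlikely to touch any given point. Hence a fixed number of exact evaluations cannot refute niceness unless the Lipschitz constant is bounded in advance. Moreover, a query complexity that is polylogarithmic in the Lipschitz constant is possible only for $d=1$ (Section~\ref{sec:queries}).
\end{itemize}

The number $2$ in the exponent has a geometric source. A $j$-dimensional plane at distance $s$ from the center of a unit ball meets it in volume proportional to $(1-s^2)_+^{j/2}$. The second derivative of this function is bounded below exactly when $j\ge2$. This suggests storing convexity in a layer of width $w$ around two-dimensional planes. Such a layer has volume $\eta\approx w^{d-2}$, and a function of unit mass on it has slope about $w^{1-d}$. We show that this can be carried out, and that no other shape gives a better exponent.

\subsection{Related Work}

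The closest work is \citet{HLS}, whose definition we use in its original arXiv form. \citet{MF} analyze continuation with Gaussian smoothing. Later papers treat niceness as restrictive and relax it. \citet{CZZ} free its numerical parameters, and \citet{SI} replace strong convexity by Polyak--\L{}ojasiewicz and growth conditions. \citet{VS} give an example that fails the local convexity requirement although smoothing still helps. We are not aware of earlier work on the distance from a general function to the class.

Agreement outside a set of small measure is the theme of Lusin-type theorems. A well-known example is the theorem of \citet{Alb}, that every vector field is a gradient outside a small set. Hiding a modification from an oracle is a standard device for lower bounds \citep{NY}, used for non-smooth non-convex problems by \citet{JKLSZ}, among others. Our local maximum estimate is modeled on the classical one for subharmonic functions. Its proof uses the relation between spheres through a point and hyperplanes \citep{CQ}, and the reproducing formula of \citet{Cal}.

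\section{Setting}

The decision set $\K$ is the closed unit ball of $\R^d$. Smoothing looks outside $\K$, so functions are defined and locally Lipschitz on all of $\R^d$. The $\delta$-smoothed version of $f$ is $\hat f_\delta(x)=\E f(x+\delta u)$, with $u$ uniform in the unit ball.

\begin{definition}[\citealp{HLS}]\label{def:nice}
A function $f$ is \emph{$\sigma$-nice} if for every $\delta>0$ and every minimizer $x^*_\delta$ of $\hat f_\delta$ over $\K$:
\begin{enumerate}
\item some minimizer of $\hat f_{\delta/2}$ over $\K$ lies within distance $\delta/2$ of $x^*_\delta$;
\item $\hat f_\delta$ is $\sigma$-strongly convex on the ball of radius $3\delta$ around $x^*_\delta$.
\end{enumerate}
\end{definition}

Dividing by $\sigma$, we may take $\sigma=1$. The functions to be repaired are arbitrary, apart from a small well-behaved region around the minimizer.

\begin{definition}
Let $0<\rho\le1/2$. A function $h$ has a \emph{$\rho$-basin} at $x^*\in\K$ if:
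\begin{enumerate}
\item $h$ is $(1/\rho)$-Lipschitz on $\R^d$;
\item for $\|x-x^*\|<\rho$ it is $C^2$, with $\nabla h(x^*)=0$, $\nabla^2h(x)\succeq I$ and $\|\nabla^2h(x)-\nabla^2h(x^*)\|\le1/3$;
\item for $\|x-x^*\|\ge\rho$ it satisfies $h(x)\ge h(x^*)+\rho^2/2$.
\end{enumerate}
\end{definition}

Take any $C^2$ function on $\K$ whose global minimizer is unique, interior and non-degenerate. Extend it by composing with the projection onto $\K$, and scale it so that $\nabla^2h(x^*)\succeq2I$. It then has a $\rho$-basin for all small $\rho$.

\begin{definition}
An \emph{$\eta$-repair} of $h$ at $x^*$ is a $1$-nice function $f$ whose only minimizer in $\K$ is $x^*$, and for which
$$\vol\{x\in\K: f(x)\ne h(x)\}\le\eta\vol(\K).$$
Its \emph{price} is its Lipschitz constant on $10\K$.
\end{definition}

The ball $10\K$ contains every point that Definition~\ref{def:nice} involves at scales up to the diameter of $\K$. Our lower bounds hold already for the Lipschitz constant on $\K$.

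\section{Preliminaries and Notation}

\paragraph{Notation:} $\B_r(x)$ is the closed ball of radius $r$ around $x$, $\B_r=\B_r(0)$, and $\Sp$ is the unit sphere. Supports are closed. The positive constants $c,C$ may change from line to line. They depend only on $d$, and on nothing at all when called absolute.

\medskip
We use the identity $\nabla\hat f_\delta(x)=\frac d\delta\,\E[f(x+\delta v)v]$, with $v$ uniform on $\Sp$ \citep{FKM}. It shows that $\nabla \hat f_\delta$ is $(dL/\delta)$-Lipschitz when $f$ is $L$-Lipschitz. We also use that if $F$ is $\mu$-strongly convex on a compact convex set containing $0$, then its minimizer $z$ over that set satisfies
\begin{equation}\label{eq:near}
\|z\|\le\|\nabla F(0)\|/\mu .
\end{equation}
Indeed, $\mu\|z\|^2\le\langle\nabla F(z)-\nabla F(0),z\rangle$ and $\langle\nabla F(z),z\rangle\le0$.

\begin{lemma}\label{lem:anchor}
Let $f$ be $\sigma$-nice and $\delta>0$. Then $\hat f_\delta$ is $\sigma$-strongly convex on $\B_{2\delta}(x^\circ)$ for some minimizer $x^\circ$ of $f$ over $\K$.
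\end{lemma}
\begin{proof}
Iterating the first condition gives minimizers $x^*_{\delta},x^*_{\delta/2},\dots$ that converge to a point $x^\circ$ with $\|x^\circ-x^*_\delta\|\le\delta$. The smoothed versions converge to $f$ uniformly on $\K$, so $x^\circ$ minimizes $f$. Finally, $\B_{2\delta}(x^\circ)\subseteq\B_{3\delta}(x^*_\delta)$.
\end{proof}

\section{Thin Functions with Convex Smoothings}

A repair will be obtained by adding a penalty that vanishes on most of the space, yet looks convex after smoothing. Section~\ref{sec:planes} constructs such penalties for $d\ge3$, Section~\ref{sec:spokes} for $d=2$, and Section~\ref{sec:slabs} with polynomial dependence on $d$.

\begin{definition}
Let $q\ge2$, $b\ge1$ and $R\ge4$. An even, locally Lipschitz $P:\R^d\to[0,\infty)$ with $P(0)=0$ is a \emph{$(q,b,R)$-funnel} if for every $\delta>0$:
\begin{enumerate}
\item[(F1)] $\hat P_\delta$ is $\delta^{q-2}$-strongly convex on $\B_{4\delta}$;
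\item[(F2)] $\hat P_\delta(z)\ge\hat P_\delta(0)+\delta^q$ whenever $4\delta\le\|z\|\le R\delta$;
\item[(F3)] $\hat P_\delta(0)\le b\,\delta^q$.
\end{enumerate}
A random funnel is \emph{$\eta$-thin} if $\Pr[x\in\supp P]\le\eta$ for every $x\ne0$.
\end{definition}

These conditions are invariant under rotations. If $P$ is homogeneous of degree $q$, it suffices to check them at $\delta=1$. In that case a uniformly random rotation of $P$ is $\eta$-thin as soon as $\supp P$ covers at most a fraction $\eta$ of $\Sp$. Throughout this section $R\ge4$ and $0<\eta\le1/2$.

\subsection{Two-Dimensional Planes}\label{sec:planes}

For a measure $\nu$ on $\R^d$ write $\hat\nu(z)=\nu(\B_1(z))/\vol(\B_1)$. For a two-dimensional linear subspace $V$, let $\nu_V$ be area measure on $V$ weighted by $\|x\|^p$.

\begin{lemma}\label{lem:skeleton}
Let $d\ge3$. There are an even integer $p\ge d$, subspaces $V_1,\dots,V_n$ and a positive multiple $\nu$ of $\sum_i\nu_{V_i}$ such that $\hat\nu$ is $1$-strongly convex on $\B_4$.
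\end{lemma}

\begin{proof}
Until $p$ is fixed, constants do not depend on $p$. Let $z_V$ be the projection of $z$ onto $V$, and put $v=1-\dist(z,V)^2$. When $v>0$, the set $V\cap\B_1(z)$ is a disc with center $z_V$ and radius $\sqrt v$. Since $p$ is even,
$$G_V(z):=\nu_V(\B_1(z))=k_V(z)+v_+^2\,S(z_V,v),\qquad k_V(z):=\pi v_+\|z_V\|^p,$$
for a polynomial $S$. The second summand has a locally Lipschitz gradient, uniformly in $V$.

Let $H_V(z)$ be the classical Hessian of $G_V$ where $v\ne0$, and zero elsewhere. Along a line, $v$ is either constant or has at most two zeros, and at a zero the derivative of $k_V$ can only jump upward. So along any line with direction $e$, the distributional second derivative of $G_V$ is at least $e^\top H_Ve$. It therefore suffices to find $V_1,\dots,V_n$ with $\sum_iH_{V_i}$ uniformly positive definite on $\B_4$.

Let $V$ be uniformly random and $\|z\|\le4$. For a unit vector $\omega$, the variable $T=\dist(\omega,V)^2$ has density $(\frac d2-1)t^{d/2-2}$ on $[0,1]$. In particular $v\ne0$ almost surely. By dominated convergence the Hessian of $G_V-k_V$ commutes with expectation, so
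\begin{equation}\label{eq:three}
\E H_V(z)=\nabla^2\E G_V(z)-\nabla^2\E k_V(z)+\E\big[\nabla^2k_V(z)\big],
\end{equation}
where the last Hessian is the classical one. We estimate the three terms.

In polar coordinates, $\E\nu_V=c\|x\|^q\,dx$ with $q=p-d+2\ge2$. We have $\nabla^2\|x\|^q\succeq\|x\|^{q-2}I$, and $\B_1(z)$ contains a ball of radius $1/4$ on which $\|x\|\ge\|z\|+\frac12$. Hence the first term is at least $c(\|z\|+\frac12)^{p-d}I$.

Next, $\E k_V(z)=\pi\|z\|^p\varphi(\|z\|^2)$, where $\varphi(s)=\E[(1-T)^{p/2}(1-sT)_+]$. Here $|\varphi|,|\varphi'|\le1$. Also $\varphi''(s)=0$ for $s\le1$, and
$$\varphi''(s)=(\tfrac d2-1)\,s^{-1-d/2}(1-1/s)^{p/2}\le d\qquad\text{for }s>1.$$
So the second term has norm at most $Cp^2\|z\|^{p-2}$. Direct differentiation gives the same bound for the third.

On $\B_4$ we have $\|z\|\le\frac89(\|z\|+\frac12)$. So for a large even $p$, depending only on $d$, the first term of \eqref{eq:three} dominates. Fix such a $p$. Then $\E H_V(z)\succeq c'I$ on $\B_4$ for some $c'>0$.

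We finish with the uniform law of large numbers \citep[Lemma~2.4]{NM}. It states that if a bounded random function on a compact set is almost surely continuous at each fixed point, then its i.i.d.\ averages converge to its mean uniformly, in probability. This applies to $H_V$ on $\B_4$. Hence some finite sample satisfies $\frac1n\sum_iH_{V_i}\succeq\frac{c'}2I$ on $\B_4$.
\end{proof}

We now thicken the planes by averaging over rotations, which preserves convexity.

\begin{lemma}\label{lem:planes}
Let $d\ge3$. There is an $\eta$-thin random $(q,b,R)$-funnel, with $q$ and $b$ depending only on $d$, whose Lipschitz constant on $\B_{11}$ is at most $R^C\eta^{-(d-1)/(d-2)}$.
\end{lemma}

\begin{proof}
Take $\nu$ from Lemma~\ref{lem:skeleton} and put $q=p-d+2$. The function $\hat\nu$ is even, and it is $R^C$-Lipschitz on $\B_R$. Its average $g$ over all rotations is the smoothing of a multiple of $\|x\|^q$. So $g$ is even, convex on $\R^d$, and $1$-strongly convex on $\B_4$. Consequently $g(z)\ge g(0)+8$ for $\|z\|\ge4$.

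Equip $SO(d)$ with the operator norm and Haar probability measure, and let $D$ be its dimension. Partition it into at most $C\eps^{-D}$ cells of diameter at most $\eps$. Let $w\le\eps$. For each cell choose a probability density on $SO(d)$ that is supported within distance $w$ of a point of the cell, is bounded by $Cw^{-D}$, and is $Cw^{-D-1}$-Lipschitz. Let $m$ be the mixture of these densities, weighted by the measures of the cells. Define $P$ as the density of the measure $\int U_*\nu\;m(U)\,dU$, where $U_*\nu$ is $\nu$ rotated by $U$. We check below that this density exists.

We have $\hat P_1(z)=\int\hat\nu(U^{-1}z)m(U)\,dU$. This gives (F1) at $\delta=1$, and (F3) with $b=\max\{1,\hat\nu(0)\}$. It also gives $|\hat P_1-g|\le R^C\eps$ on $\B_R$. Taking $\eps$ to be a suitable negative power of $R$ makes this error at most $1$, which proves (F2).

In polar coordinates $\nu=r^{p+1}dr\otimes\ell$, where $\ell$ is a multiple of arc length on $n$ great circles. Hence $P(x)=\|x\|^q\,\Omega(x/\|x\|)$, where $\Omega$ is the density of $\int U_*\ell\;m(U)\,dU$ on $\Sp$.

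To bound $\Omega$, fix $\omega\in\Sp$ and draw $U$ from one component of the mixture. Up to a constant, the density of $U\omega$ at $\omega'$ is the average of that component over the coset $\{U:U\omega=\omega'\}$. This coset has dimension $D-d+1$, and a ball of radius $w$ covers a fraction at most $Cw^{D-d+1}$ of it. Moving $\omega'$ by a distance $t$ multiplies the coset by a rotation within distance $t$ of the identity. So the density of $U\omega$ is bounded by $Cw^{1-d}$, is $Cw^{-d}$-Lipschitz, and is supported in a cap of radius $w$. Such caps have $\ell$-measure at most $Cw$. Integrating over $\omega$ and mixing, we find that $\Omega\le Cw^{2-d}$ and that $\Omega$ is $Cw^{1-d}$-Lipschitz.

Finally, $\Omega$ is supported within distance $w$ of at most $C\eps^{-D}$ great circles. This set is a fraction at most $C\eps^{-D}w^{d-2}$ of $\Sp$. Choose $w=R^{-C}\eta^{1/(d-2)}$ with $C$ large, and rotate $P$ at random.
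\end{proof}

\subsection{Spokes in the Plane}\label{sec:spokes}

For $d=2$ we must use lines. A thin line tangent to a disc creates a large negative curvature, and we outweigh it by letting the degree grow as $\eta$ shrinks.

Fix a smooth $1$-periodic function $\Pi_\eta\ge0$ with mean $1$, whose support has measure at most $\eta$ per period, and with $\Pi_\eta\le C/\eta$ and $|\Pi_\eta'|\le C/\eta^2$ for an absolute $C$. The function $\Pi_\eta-1$ has a periodic antiderivative bounded by $1$.

\begin{lemma}\label{lem:spokes}
Let $d=2$. There is an $\eta$-thin random $(q,b,R)$-funnel, with $b$ absolute and $q\le C\log(R/\eta)$, whose Lipschitz constant on $\B_{11}$ is at most $e^{Cq}$.
\end{lemma}

\begin{proof}
Let $\theta$ be the polar angle of $x$. For integers $N$ and $q\ge4$ put
$$P^0(x)=\|x\|^q\,\Pi_\eta(N\theta/\pi)=\|x\|^q+W(x),\qquad W(x)=\|x\|^q\,w(\theta).$$
Then $P^0$ is even, and $w$ has a periodic antiderivative bounded by $\pi/N$.

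Fix $z$ with $r=\|z\|\le4$. The disc $\B_1(z)$ contains a disc of radius $1/q$ on which $\|x\|\ge r+1-2/q$, and $\nabla^2\|x\|^q\succeq q\|x\|^{q-2}I$. So the smoothing of $\|x\|^q$ has Hessian at least $c\,q^{-1}(r+1)^qI$ at $z$.

By the divergence theorem,
$$\nabla^2\hat W_1(z)=\frac1\pi\int_{\partial\B_1(z)}\Big(w(\theta)\nabla\|x\|^q+\|x\|^qw'(\theta)\nabla\theta\Big)\mathbf n^\top ds,\qquad \mathbf n=x-z.$$
Split the integral using a smooth cutoff in $\|x\|-r$, into a part where $\|x\|\le r+\frac12$ and a part where $\|x\|\ge r+\frac14$. The first part has norm at most
$$C(q+N)\eta^{-2}(r+\tfrac12)^{q-1}\le C(q+N)\eta^{-2}(0.9)^q(r+1)^q.$$
On the second part,
$$\frac{d\theta}{ds}=\frac{\langle x,\mathbf n\rangle}{\|x\|^2}=\frac{\|x\|^2+1-r^2}{2\|x\|^2}\ge\frac1{50},$$
and the higher derivatives of $\theta$ are bounded. Integrate by parts once in the term with $w$ and twice in the term with $w'$, so that only the antiderivative of $w$ remains. The cutoff removes all boundary terms. This bounds the second part by $Cq^2(r+1)^q/N$.

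Choose $N=\lceil C_1(q^3+R)\rceil$ and $q=\lceil C_2\log(R/\eta)\rceil$, with $C_1$ large and then $C_2$ large. The two errors together are at most half the main term, so $\nabla^2\hat P^0_1\succeq (c/q)I$ on $\B_4$. Also $\hat P^0_1(0)=2/(q+2)$.

If $4\le\|z\|\le R$, then $\B_1(z)$ contains a polar rectangle with radii in $[\|z\|-\frac12,\|z\|]$ and angular width $1/R$. Full periods of $w$ cover at least half of this width. Hence $\hat P^0_1(z)\ge c\,3^q/R\ge2$. For a large absolute $C_3$, a random rotation of $P=C_3\,q\,P^0$ has all the stated properties.
\end{proof}

\subsection{Slabs in High Dimension}\label{sec:slabs}

The constants in Lemma~\ref{lem:planes} are not explicit in $d$. A separable penalty has polynomial constants, at the cost of a larger exponent.

\begin{lemma}\label{lem:slabs}
Let $d\ge7$. There is an $\eta$-thin random $(2,2,R)$-funnel whose Lipschitz constant on $\B_{11}$ is at most $Cd^7R^3\eta^{-2}$, with $C$ absolute.
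\end{lemma}

\begin{proof}
All constants in this proof are absolute. Put
$$P(x)=\sum_{i=1}^d g(x_i),\qquad g(s)=s^2\,\Pi_{\eta/d}(N\log|s|+\phi),\qquad g(0)=0.$$
Replacing $P(x)$ by $\delta^{-2}P(\delta x)$ only changes $\phi$. So it suffices to check $\delta=1$, for every $\phi$.

Integration by parts shows that $A(s)=\int_0^s(g(t)-t^2)\,dt$ satisfies $|A(s)|\le2|s|^3/N$. A coordinate of a uniform point in $\B_1$ has density $k(s)\propto(1-s^2)_+^{(d-1)/2}$. Since $d\ge7$, $k''$ is Lipschitz, and $|k^{(j)}|\le Cd^4$ for $j\le3$. We have
$$\hat P_1(z)=\|z\|^2+\frac d{d+2}+\sum_{i=1}^d(A*k')(z_i).$$
On $\B_R$ the last sum and its Hessian are bounded by $Cd^5R^3/N$. Taking $N$ to be a large multiple of $d^5R^3$ makes this at most $1/2$, and (F1)--(F3) follow.

The Lipschitz bound follows from $|g'(s)|\le CN|s|(d/\eta)^2$. For thinness, rotate $P$ at random and draw $\phi$ uniformly from $[0,1]$. The rotated coordinates of a point $x\neq0$ are almost surely nonzero, and each lies in $\supp g$ with probability at most $\eta/d$.
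\end{proof}

\section{Repairing a Function}

Our first main result gives one penalty that repairs all functions with a basin at a given point.

\begin{theorem}\label{thm:upper}
Let $d\ge2$ and $\rho,\eta\in(0,1/2]$. There is a random function $Z\ge0$ with $Z(0)=0$ and $\Pr[x\in\supp Z]\le\eta$ for all $x\neq 0$, with the following property. For every $h$ with a $\rho$-basin at $x^*$, every realization of
$$f(x)=h(x)+Z(x-x^*)$$
is $1$-nice and has $x^*$ as its only minimizer. Its Lipschitz constant on $10\K$ is at most
$$\rho^{-C}\,\eta^{-\frac{d-1}{d-2}}\quad\text{if }d\ge3,\qquad\qquad\exp\Big(C\log\frac1\rho\,\log\frac1{\rho\eta}\Big)\quad\text{if }d=2.$$
For $d\ge7$ one may instead have the bound $(d/\rho)^{C}\eta^{-2}$, with $C$ absolute. In each case some realization of $f$ is an $\eta$-repair of $h$.
\end{theorem}

\begin{corollary}\label{cor:lusin}
Let $d\ge2$ and $\eta\in(0,1/2]$. Every $1$-Lipschitz function on $\K$ has an $\eta$-repair at every point $x^*\in\K$. The price is at most $\eta^{-C}$ for $d\ge3$, and at most $\exp(C\log^2(1/\eta))$ for $d=2$. For $d\geq7$ it is at most $d^C\eta^{-2-C/d}$, with $C$ absolute.
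\end{corollary}

\subsection{Analysis}

At coarse scales the funnel dominates $h$, and at fine scales the basin supplies the convexity. We must also rule out distant minimizers of $\hat f_\delta$, since a small ball can miss the penalty entirely.

\begin{lemma}\label{lem:assemble}
Let $h$ have a $\rho$-basin at $x^*$, and let $P$ be a $(q,b,R)$-funnel with $R=20bd/\rho^3$. Put
$$\delta_0=\frac{\rho^2}{10},\qquad\mu=1+\frac{d+3}{\rho\delta_0},\qquad A=\mu\,\delta_0^{2-q}.$$
Then $f=h+AP(\cdot-x^*)$ is $1$-nice.
\end{lemma}

\begin{proof}
Translate so that $x^*=0$ and $h(0)=0$. Then $0\in\K\subseteq\B_2$ and $h(x)\ge\frac12\min\{\|x\|,\rho\}^2$. We prove two claims for each $\delta>0$:
\begin{enumerate}
\item[(a)] $\hat f_\delta$ is $1$-strongly convex on $\B_{4\delta}$, and its minimizer over $\K\cap\B_{4\delta}$ has norm at most $\delta/3$;
\item[(b)] $\hat f_\delta(z)>\hat f_\delta(0)$ for all $z\in\K$ with $\|z\|>4\delta$.
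\end{enumerate}
Together they show that $x^*_\delta$ is unique and $\|x^*_\delta\|\le\delta/3$. Niceness follows, because $\delta/3+\delta/6=\delta/2$ and $\B_{3\delta}(x^*_\delta)\subseteq\B_{4\delta}$. Note that $\nabla\hat P_\delta(0)=0$, since $P$ is even.

\emph{Case $\delta\ge\delta_0$.} By (F1), $A\hat P_\delta$ is $\mu$-strongly convex on $\B_{4\delta}$. The gradient of $\hat h_\delta$ is $\frac d{\rho\delta}$-Lipschitz. So $\hat f_\delta$ is $(1+\frac3{\rho\delta})$-strongly convex there. As $\|\nabla\hat f_\delta(0)\|\le1/\rho$, claim (a) follows from \eqref{eq:near}.

For (b), note that $\|z\|\le2\le R\delta$. Then (F2) and $h\ge0$ give
$$\hat f_\delta(z)\ge A\hat P_\delta(0)+\mu\delta^2>A\hat P_\delta(0)+\delta/\rho\ge\hat f_\delta(0).$$

\emph{Case $\delta<\delta_0$.} Now $\hat h_\delta$ is $1$-strongly convex on $\B_{\rho/2}\supseteq\B_{4\delta}$, and
$$\|\nabla\hat h_\delta(0)\|=\big\|\E[\nabla h(\delta u)-\nabla^2h(0)\,\delta u]\big\|\le\delta/3.$$
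Since $\hat P_\delta$ is convex on $\B_{4\delta}$, claim (a) follows from \eqref{eq:near}.

For (b), the Lipschitz bound on $h$ forces $\|\nabla^2h(0)\|\le\rho^{-2}+\frac13$. Thus $\|\nabla^2h\|\le2\rho^{-2}$ in the basin, and $\hat h_\delta(0)\le\delta^2/\rho^2<\rho^2/100$. It follows that $\hat h_\delta(z)>\hat h_\delta(0)$ whenever $\|z\|>4\delta$. For $\|z\|\le\rho/2$ this is due to strong convexity, and otherwise $\hat h_\delta(z)\ge\frac12(0.4\rho)^2$. Together with (F2), this proves (b) when $\|z\|\le R\delta$.

If $R\delta<\|z\|\le2$, then $\min\{\|z\|-\delta,\rho\}\ge\rho\|z\|/2$. By the choice of $R$ and by (F3),
$$\hat f_\delta(z)\ge\hat h_\delta(z)>\frac{\rho^2R^2\delta^2}8\ge(\rho^{-2}+\mu b)\,\delta^2\ge\hat f_\delta(0).\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $P$ from Lemma~\ref{lem:planes}, \ref{lem:spokes} or~\ref{lem:slabs}. In each of them $b$ does not depend on $R$, so we may set $R=20bd/\rho^3$. Let $Z=AP$. Lemma~\ref{lem:assemble} gives niceness. Since $f\ge h$ with equality at $x^*$, the minimizer is unchanged. The Lipschitz bounds follow from those of $P$ and from $A\le Cd\rho^{-3}(10/\rho^2)^{q-2}$, with $C$ absolute. By Fubini's theorem, the expected fraction of $\K$ on which $f\ne h$ is at most $\eta$.
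\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lusin}]
Extend $h$ by composing with the projection onto $\K$. Put $r=(\eta/2)^{1/d}$ and
$$\tilde h(x)=\min\Big\{h(x),\ \min_\K h-1+3\|x-x^*\|^2/r^2\Big\}.$$
The oscillation of $h$ is at most $2$, so $\tilde h=h$ outside $\B_r(x^*)$. The function $\tilde h$ is $(6/r)$-Lipschitz and is quadratic on $\B_{r/2}(x^*)$. It has an $(r/6)$-basin at $x^*$. Apply Theorem~\ref{thm:upper} to $\tilde h$, with $\eta/2$ in place of $\eta$.
\end{proof}

\section{Lower Bounds on the Price}

The hard instance is a small bowl in a flat landscape,
$$h_\rho(x)=\tfrac12\min\{\|x\|^2-\rho^2,\,0\}.$$
It is $1$-Lipschitz and has a $\rho$-basin at the origin.

\begin{theorem}\label{thm:lower}
For each $d\ge2$ there is $\rho_0>0$ such that the following holds for $\rho\le\rho_0$ and $\eta\le\rho^{2d}$. If an $\eta$-repair of $h_\rho$ at the origin is $L$-Lipschitz on $\K$, then
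$$L\ge\rho^{C}\,\eta^{-\frac{d-1}{d-2}+\rho^{c}}\quad\text{if }d\ge3,\qquad\qquad L\ge\exp\Big(c\log\frac1\rho\,\log\frac1\eta\Big)\quad\text{if }d=2.$$
\end{theorem}

Thus for $d\ge3$, every exponent below $(d-1)/(d-2)$ fails for some fixed $h_\rho$ as $\eta\to0$. For $d=2$ the bound matches Theorem~\ref{thm:upper} up to the constant in the exponent. Taking $\rho=\eta^{1/4}$ shows the same for Corollary~\ref{cor:lusin}.

On the line, no price is high enough.

\begin{theorem}\label{thm:line}
Let $d=1$ and let $f$ be $\sigma$-nice. Then $f$ has a unique minimizer $x^*$ in $\K$, and
$$f'(x)(x-x^*)\ge\sigma(x-x^*)^2\qquad\text{for almost every }x\in\K.$$
In particular, $f$ is strictly monotone on each side of $x^*$ in $\K$, and $h_\rho$ has no $\eta$-repair for $\eta<1-\rho$.
\end{theorem}

\subsection{Analysis}

A function that carries its mass on a thin set must be tall. The main step is to bound the height of a nice function by its mean and its slope.

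\begin{lemma}\label{lem:max}
Let $d\ge2$. Suppose that $\hat f_\delta$ is convex on $\B_{2\delta}$ for every $\delta>0$, and that $f$ is $L$-Lipschitz on $\B_{12r}$. Let $Q>0$ be the average of $|f|$ over $\B_{12r}$. Then
$$\max_{\B_r}|f|\le\begin{cases}C\,Q^{\frac1{d-1}}\,(Q+Lr)^{\frac{d-2}{d-1}},&d\ge3,\\[2pt] C\,Q\log(2+Lr/Q),&d=2.\end{cases}$$
\end{lemma}

The hypothesis says nothing about small balls around a point $y\ne0$. It does cover large balls whose boundaries pass near $y$, from every direction. Near $y$, two such balls on opposite sides resemble complementary half-spaces. This turns a one-sided inequality into a two-sided one.

\begin{proof}
Rescale so that $r=1$. Fix $y\in\B_1$ and move the origin to $y$. We must bound $|f(0)|$. Consider the balls
$$B_{z,v}=\{x:\|x-z\|^2\le\|z\|^2+v\},\qquad 2\le\|z\|\le5,\quad|v|\le1.$$
They lie in the interior of $\B_{11}$. If $\delta$ is the radius of $B_{z,v}$, then $\|z+y\|\le\frac32\|z\|\le\sqrt3\,\delta$. So $\hat f_\delta$ is convex in a neighborhood of $z$ of fixed size. This property survives convolution with a narrow mollifier, so by a limiting argument we may assume that $f$ is smooth. Taking the trace of the Hessian of $\hat f_\delta$ at $z$ gives
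\begin{equation}\label{eq:pos}
\int_{B_{z,v}}\Delta f\ge0 .
\end{equation}

Write $J(\Phi)=\int\Phi\,\Delta f$. Call a family of smooth functions supported in $\B_{11}$ \emph{tame} if their Laplacians are bounded by a constant $C$. Integrating by parts, $|J(\Phi)|\le CQ$ for tame $\Phi$.

\emph{Step 1: averages of balls.} Fix a smooth radial probability density $\gamma$ supported in $\{3\le\|z\|\le4\}$. Let $\Gamma$ be its one-dimensional marginal, which is smooth, even and supported in $[-4,4]$. Put $F(s)=\int_s^\infty\Gamma$, and write $t=\|x\|$. For a radial weight $g$ define
$$\Phi^g_v(x)=\int g(z)\,\mathbf 1\{x\in B_{z,v}\}\,dz.$$
Since $x\in B_{z,v}$ means $2\langle z,x\rangle\ge t^2-v$, we have
$$\Phi^\gamma_v=F\Big(\frac t2-\frac v{2t}\Big),\qquad\text{and}\qquad J(\Phi^\gamma_v)\ge0\ \text{ by \eqref{eq:pos}}.$$

\emph{Step 2: a correction for curvature.} Let $\Theta_v=t\,\Gamma(\frac t2-\frac v{2t})$. We claim that $|J(\Theta_v)|\le CQ$ for $|v|\le1$. The marginal of $\Delta\gamma$ is $\Gamma''$, so
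$$\partial_v\Theta_v=-\tfrac12\Gamma'\Big(\frac t2-\frac v{2t}\Big)=\tfrac12\Phi^{\Delta\gamma}_v.$$
Fix a smooth radial $\tilde\gamma\ge|\Delta\gamma|$ supported in $\{2\le\|z\|\le5\}$. By \eqref{eq:pos}, $|J(\Phi_v^{\Delta\gamma})|\le J(\Phi_v^{\tilde\gamma})$. Therefore
$$|J(\Theta_v)|\le|J(\Theta_1)|+J\Big(\int_{-1}^1\Phi^{\tilde\gamma}_{v'}\,dv'\Big).$$
The two fixed functions on the right are smooth away from the origin. Near the origin the first vanishes and the second equals $(1-t^2)\int\tilde\gamma$. So both are tame, and the claim follows.

\emph{Step 3: from balls to half-spaces.} Fix a smooth radial $\chi$ that equals $1$ on $\B_1$ and is supported in $\B_2$. We claim that the family
$$\Phi^\gamma_v+\tfrac12\Theta_v-\chi\,F\Big(-\frac v{2t}\Big),\qquad0<|v|\le1,$$
is tame. This is clear in the region $t\ge1$. For $t\le1$ put $u=v/2t$. The function is then
$$F(\tfrac t2-u)+\tfrac t2\,\Gamma(\tfrac t2-u)-F(-u).$$
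Regard $t$ and $u$ as independent variables. This expression and its $t$-derivative vanish at $t=0$, and it vanishes identically for $|u|\ge5$. So it equals $t^2Y(t,u)$, with $Y$ smooth and compactly supported in $u$. Along $u=v/2t$, the operator $t\frac d{dt}$ acts as $t\partial_t-u\partial_u$, which preserves this class of functions $Y$. Hence the Laplacian is bounded independently of $v$, as claimed.

Combining the three steps gives $J(\chi F(-v/2t))\ge-CQ$ for both signs of $v$. Now $F(s)+F(-s)=1$ and $\chi$ is tame, so a matching upper bound follows:
\begin{equation}\label{eq:flat}
|J(\chi\,F(s/t))|\le CQ\qquad\text{for all }s\ne0.
\end{equation}
The argument above covers $|s|\le1/2$. For $|s|>1/2$, the functions in \eqref{eq:flat} are themselves tame.

\emph{Step 4: recovering the value.} Let $G(s)=\int\beta(\lambda)\cos(\lambda s)\,d\lambda$, where $\beta\ge0$ is a nonzero smooth function supported in $[1,2]$. Put
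$$\Psi(x)=\int\gamma(z)\,G(\langle z,x\rangle)\,dz.$$
Then $\Psi$ is a radial Schwartz function whose Fourier transform is nonnegative, nonzero and supported in an annulus. The same holds for $\psi=-\Delta\Psi$.

The quantity $F(s/t)$ is the $\gamma$-measure of $\{z:\langle z,x\rangle\ge s\}$. Hence $\Psi(x/a)=\int G'(s)F(as/t)\,ds$ for every $a>0$, and \eqref{eq:flat} gives $|J(\chi\Psi(\cdot/a))|\le CQ$. For $a\le1$, the terms of $\Delta(\chi\Psi(\cdot/a))$ in which $\chi$ is differentiated are bounded. So the numbers
$$I(a)=a^{-d}\int\chi(x)f(x)\,\psi(x/a)\,dx$$
satisfy $|I(a)|\le CQa^{2-d}$ for $a\le1$.

We also have $|I(a)|\le CQa^{-d}$ for all $a$. Moreover $|I(a)|\le C(Q+L)a$, because $\int\psi=0$ and $\chi f$ is $C(Q+L)$-Lipschitz. Calder\'on's reproducing formula states that $\int_0^\infty I(a)\,da/a=c_\psi f(0)$, where $c_\psi>0$ is the integral of the Fourier transform of $\psi$ along a ray, against $da/a$. Thus
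$$|f(0)|\le CQ+C\int_0^1\min\big\{Qa^{2-d},\,(Q+L)a\big\}\,\frac{da}a .$$
Splitting the integral at $a=(Q/(Q+L))^{1/(d-1)}$ gives both cases of the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $f$ be the repair. Its only minimizer is $0$, so by Lemma~\ref{lem:anchor}, $\hat f_\delta$ is $1$-strongly convex on $\B_{2\delta}$ for every $\delta$. Let $Q(r)$ and $M(r)$ be the average and the maximum of $|f|$ over $\B_r$.

For $\delta=r/3$ and a unit vector $e$,
$$4\delta^2\le\hat f_\delta(2\delta e)+\hat f_\delta(-2\delta e)-2\hat f_\delta(0)\le4\cdot3^dQ(r).$$
So $Q(r)\ge3^{-d-2}r^2$. Now let $3^d\rho\le r\le1$, so that $Q(r)\ge\rho^2$. Outside a fraction $\eta r^{-d}$ of $\B_r$ we have $|f|=|h_\rho|\le\rho^2/2$. Hence
\begin{equation}\label{eq:thin}
Q(r)\le2\eta\rho^{-d}M(r).
\end{equation}
Also $f$ vanishes somewhere in $\B_r\setminus\B_\rho$, so $Q(r)\le2Lr$.

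Let $r_j=12^{-j}$, and let $n$ be the largest integer with $r_n\ge3^d\rho$. For small $\rho_0$ we have $n\ge c\log(1/\rho)$. The ratios $u_j=Q(r_j)/(2Lr_j)$ satisfy
$$c\rho/L\le u_j\le1,\qquad0\le j\le n.$$
We combine \eqref{eq:thin} with Lemma~\ref{lem:max}, both at radius $r_{j+1}$. Write $\tau=C\eta\rho^{-d}$.

If $d\ge3$, we obtain $u_{j+1}\le\tau u_j^{\alpha}$ with $\alpha=1/(d-1)$. Therefore
$$c\rho/L\le u_n\le\tau^{1+\alpha+\dots+\alpha^{n-1}}=\tau^{\frac{d-1}{d-2}(1-\alpha^n)}.$$
For small $\rho_0$ we have $\frac{d-1}{d-2}\alpha^n\le\rho^c$, which gives the first bound.

If $d=2$, we obtain $u_{j+1}\le\tau\lambda u_j$ with $\lambda=\log(2+L/(c\rho))$. Here $\tau\le C\eta^{1/2}$. If $\lambda\ge\eta^{-1/4}$, then $\log L\ge\log^2(1/\eta)$ for small $\rho_0$, which is more than we need. Otherwise $\tau\lambda\le\eta^{1/5}$, so $c\rho/L\le\eta^{n/5}$. Taking logarithms gives the second bound.
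\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:line}]
On the line, $\hat f_\delta''(x)=(f'(x+\delta)-f'(x-\delta))/2\delta$ almost everywhere. By Lemma~\ref{lem:anchor},
\begin{equation}\label{eq:pair}
f'(b)-f'(a)\ge\sigma(b-a)
\end{equation}
for almost every pair $a<b$ whose midpoint is within distance $b-a$ of all minimizers of $f$ over $\K$.

Suppose that the extreme minimizers $x_-\le x_+$ are distinct. For small $\eps$, \eqref{eq:pair} applies to $a\in(x_-,x_-+\eps)$ and $b\in(x_+-\eps,x_+)$. But $f'$ has nonnegative average on the first interval and nonpositive average on the second. This is a contradiction, so the minimizer $x^*$ is unique.

If $x^*<1$, then \eqref{eq:pair} applies to $a\in(x^*,x^*+\eps)$ and $b\ge x^*+3\eps$. Averaging over $a$ gives $f'(b)\ge\sigma(b-x^*-\eps)$ for almost every such $b$. Let $\eps\to0$. The other side of $x^*$ is symmetric.

Finally, $f$ takes the value $0$ at most twice in $\K$. So it differs from $h_\rho$ almost everywhere on $\K\setminus\B_\rho$.
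\end{proof}

\section{What Queries Can See}\label{sec:queries}

A \emph{local query} at $x$ returns the germ of the objective at $x$. This includes the exact value and every derivative that exists there.

Let $h$ have a basin at $x^*$, and let $f$ be the random repair of Theorem~\ref{thm:upper}. Consider an adaptive procedure that makes $T$ local queries to $h$, at points other than $x^*$. By a union bound, with probability at least $1-T\eta$ it would have received the same answers from the nice function $f$. This holds however many local minima $h$ has. For $d\ge7$ and $\eta=1/(100T)$, the Lipschitz constant of $f$ is only $(d/\rho)^CT^2$. Evidence for or against niceness must therefore be weighed against a bound on the Lipschitz constant.

The same argument limits optimization in low dimension. For $d=1$, Theorem~\ref{thm:line} shows that ternary search finds an $\eps$-optimal point of an $L$-Lipschitz nice function from $O(\log(L/\eps))$ exact values. For convex functions, a logarithmic dependence on $L$ is attainable in every fixed dimension \citep{NY}. For nice functions it fails already in the plane.

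\begin{corollary}
Let $d\ge2$ and let $L$ be large. A randomized algorithm that attains excess loss below $1$, with probability $2/3$, on every $1$-nice function that is $L$-Lipschitz on $10\K$ needs at least $L^{c}$ local queries if $d\ge3$. It needs at least $\exp(c\sqrt{\log L})$ local queries if $d=2$.
\end{corollary}

\begin{proof}
Suppose that the algorithm makes $T\ge2$ queries. Set $\eta=(2r)^d=1/(4T+4)$. Draw $x^*$ uniformly from $\B_{1/2}$, and let
$$h(x)=\min\{\|x-x^*\|^2/r^2-1,\,0\}.$$
This function has an $(r/2)$-basin at $x^*$. Let $f$ be its random repair from Theorem~\ref{thm:upper}.

Run the algorithm on the zero function, and list its queries and its output. With probability at least $1-(T+1)((2r)^d+\eta)=1/2$, the function $f$ vanishes near all these points. In that event the algorithm behaves identically on $f$, and its excess loss is $1$. So some realization of $f$ defeats the algorithm, and the Lipschitz constant of this realization must exceed $L$. That constant is at most $T^C$ for $d\ge3$, and at most $\exp(C\log^2T)$ for $d=2$.
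\end{proof}

\section{Discussion}

Outside dimension one, $\sigma$-niceness alone places no restriction on the typical values of a function. Whatever it says about them comes through the Lipschitz constant, and Theorems~\ref{thm:upper} and~\ref{thm:lower} quantify this trade-off. The repair is centered at the minimizer, so it describes the class and does not provide a way to minimize general functions. Some questions remain.

\begin{itemize}
\item For $d\ge3$, our sharp exponent concerns a fixed basin as $\eta\to0$. What is the best exponent in Corollary~\ref{cor:lusin}, which must hold uniformly over all Lipschitz functions?
\item The lower bounds use that the minimizer is interior. Is a planar repair cheaper when its minimizer lies on the boundary of $\K$?
\item The lower bounds also use that the radius of convexity, $3\delta$, exceeds $2\delta$. Later variants of the definition let the smoothing radius differ from $\delta$ by a constant factor \citep[see][]{CZZ}. How does the price depend on this factor, and on the smoothing kernel?
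\end{itemize}

\end{document}
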